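# The Minimax Regret of Multi-User Contextual Cascading Bandits When Every Item Is Best for Someone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-user contextual cascading bandit of Park and Jia (2025), a platform serves $N$ users in each of $T$ episodes. Each user has a $d$-dimensional context and views up to $H$ items from a catalog of $K$ items with unequal rewards. The regret analysis of this model assumes that every item is the best choice for some users. We show that this assumption amounts to a convexity property of the catalog, and we determine the minimax regret under it. For Gaussian contexts, bounded parameters and $n=NT$, the minimax regret is, up to logarithmic factors,

$$\min\Big\{n,\ \ N+d+\frac{\sqrt{dn}}{H}+\min\big\{\sqrt{Kn},\,n^{3/5}\big\}\Big\}.$$

The size of the catalog therefore stops mattering at $K=n^{1/5}$, and longer sessions make personalization cheaper to learn. The lower and upper bounds match in all five parameters.

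## 1. Introduction

An advertising platform typically shows each user a sequence of ads and is paid for the first click. When ads pay different amounts, the right sequence depends on how readily the user clicks. Park and Jia (2025) formalize this as the **multi-user contextual cascading bandit (MCCB)**. They report regret $\widetilde O(\sqrt{(d+K)HNT})$ for an optimistic algorithm, UCBBP. For a variant that explores on few users, AUCBBP, they report $\widetilde O(\sqrt{(d+K)(T+HN)})$. They give no lower bound.

Both rates grow as $\sqrt K$, which limits their use for large catalogs. This growth looks unavoidable, because every item has its own unknown parameter. However, three features of the model interact:

1. **Additive logits.** The log-odds of a click are a user term plus an item term.
2. **Known, unequal rewards.** The rewards place the items on a line.
3. **No useless item.** Assumption (A3) of Park and Jia requires each item to be optimal for a positive fraction of users.

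The third condition was introduced to ensure that every item gets displayed. Together with the first two, it forces the odds against a click to be a *convex* function of the reward. Data on one item then constrain its neighbors, and learning the catalog becomes a shape-constrained problem.

### 1.1 Contributions

- **Structure.** Proposition 1 characterizes exactly the instances that satisfy (A3).
- **Lower bound.** Theorem 1 shows that each term of the rate in the abstract is necessary, for all $N,T,H,K,d$. Already for two items and $d=H=1$ the regret is $\Omega(N+\sqrt{NT})$, so no algorithm attains $\widetilde O(\sqrt{T+HN})$ uniformly.
- **Upper bound.** Theorem 2 matches the lower bound up to logarithms. Compared with the UCBBP rate, $K$ is replaced by $\min\{K,n^{1/5}\}$, the factor $\sqrt H$ disappears, and $\sqrt{dHn}$ becomes $d+\sqrt{dn}/H$. The bound does not depend on the margins in (A3).

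The upper bound is statistical. Our algorithm searches a finite net, and we do not claim that it runs in polynomial time.

## 2. Related Work

**Cascading bandits** were introduced by Kveton et al. (2015). With equal rewards, Vial et al. (2022) obtain the unstructured minimax rate, which grows as the square root of the catalog size. In logistic contextual models, Choi et al. (2023) remove the dependence on the list length, and Choi et al. (2025) show that regret eventually decreases with it. Those bounds grow with the number of parameters, which here is $d+K$. The decrease found by Choi et al. (2025) occurs because almost every user eventually clicks. Our factor $1/H$ has a different cause, and it holds even when a constant fraction of users never click.

**Posted pricing** is the closest subject mathematically, with rewards acting as prices. Monotone demand alone gives regret exponent $2/3$ (Kleinberg and Leighton 2003). Convexity of reciprocal demand is a known form of Myerson regularity (Ewerhart 2013). For regular buyers without contexts, Singla and Wang (2023) obtain $\widetilde O(\mathrm{poly}(H)\sqrt n)$, in our notation. Theorem 1 shows that a single Gaussian covariate with a known coefficient raises this exponent to $3/5$. The principle that only offers on an efficient frontier are used is classical in revenue management (Talluri and van Ryzin 2004). Proposition 1 is a version of it in which the frontier is the same for all users.

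**Semiparametric pricing** also exhibits the exponent $3/5$, for twice-smooth demand with strongly unimodal revenue (Wang and Chen 2025). Chai et al. (2026), Fan et al. (2026) and Gong et al. (2026) study other smoothness, shape and diversity conditions. Those models make one offer per customer, and the context shifts the valuation. We assume no smoothness or curvature bound, and we treat sessions of any length served in parallel.

**Techniques.** Our sampling rule adapts inverse gap weighting with offline regression (Abe and Long 1999, Simchi-Levi and Xu 2022; see Qin and Zhang 2026 for a general framework). Exploring a convex function on a few points at several scales comes from convex bandits (Agarwal et al. 2011, Bubeck et al. 2015). The direction estimate is that of Brillinger (1982). The catalog lower bound uses the hypercube method, as in Rigollet and Zeevi (2010).

## 3. Problem Setting

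### 3.1 Problem Formulation

Arm $k$ has a known reward $e_k\in(0,1]$. A user with context $x\in\mathbb R^d$ clicks on it with probability

$$p_k(x)=\sigma(u+b_k)=\frac1{1+s\,w_k},\qquad u=x^\top\theta,\quad s=\exp(-u),\quad w_k=\exp(-b_k).$$

Here $\sigma$ is the logistic function, and $\theta$ and $b$ are unknown.

In each of $T$ episodes, the learner sees $N$ contexts and chooses a slate $(k_1,\dots,k_H)$ for each user. Repetition and randomization are allowed. Given the context, clicks are independent across displays. A session ends at the first click, which pays the reward of the clicked arm, or after $H$ displays. As in both algorithms of Park and Jia, feedback is used from the next episode on. We write

$$n=NT,\qquad \kappa=\min\{K,n^{1/5}\}.$$

### 3.2 MDP Representation

Fix a context. Backward planning sets $V_{H+1}=0$ and

$$Q_h(k)=p_ke_k+(1-p_k)V_{h+1},\qquad V_h=\max_kQ_h(k).$$

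The increments $g_h=V_h-V_{h+1}=\max_kp_k(e_k-V_{h+1})$ are positive and nondecreasing in $h$. Hence $g_h\le 1/(H-h+1)$. Define the *index*

$$y_h=s\,g_h=\max_k\frac{e_k-V_{h+1}}{\exp(u)+w_k}\tag{1}$$

and the *gap per click*

$$\Gamma_h(k)=\frac{V_h-Q_h(k)}{p_k}=\frac{g_h}{p_k}+V_{h+1}-e_k=y_hw_k-e_k+V_h.\tag{2}$$

The gap is nonnegative and vanishes exactly on optimal arms. By telescoping, the regret of a slate is

$$\sum_{h=1}^H\Big(\prod_{l<h}(1-p_{k_l})\Big)\,p_{k_h}\Gamma_h(k_h).\tag{3}$$

We call the product in (3) the *reach* of step $h$.

We also use a **coupling bound**. If every logit changes by at most $t$, then the law of the outcome of any slate changes by at most $t$ in total variation, and each $V_h$ changes by at most $t$. To see this, drive both sessions by common uniform variables. At the first step where either session clicks, the probability that only one does is $|p-p'|/\max\{p,p'\}\le t$.

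### 3.3 Assumptions and Performance Metric

We keep two assumptions of Park and Jia, with their labels.

- **(A2)** Contexts are i.i.d. $\mathcal N(0,I_d)$.
- **(A3)** For every $h$ and $k$ there are $\Delta_0,\gamma_0>0$ such that, with probability at least $\gamma_0$ over $x$, $Q_h(k)$ exceeds every other $Q_h(j)$ by at least $\Delta_0$.

Their bounded-feature assumption cannot hold together with (A2). We replace it, and their positivity assumptions, by a bound on the parameters. Fix $B\ge3$.

- **(B)** $\|\theta\|_2\le B$, $\ -B-\log H\le b_k\le B$, and $|b_k-b_j|\le B$ for all $k,j$.

This allows typical click rates from order $1/H$ up to a constant. Our hard instances have click rates of order $1/H$.

The regret of a learner is the expected sum of (3) over all $n$ users. Let $R^*$ be the minimax regret over instances with at most $K$ arms that satisfy (A2), (A3) and (B).

## 4. Structure of the Catalog

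Sort the arms by reward and put $(e_0,w_0)=(0,0)$.

**Proposition 1 (Hidden Convexity).** *Assume (A2) and that there are at least two arms. Then (A3) holds if and only if $\theta\neq0$, the rewards are distinct, and the slopes*

$$m_k=\frac{w_k-w_{k-1}}{e_k-e_{k-1}},\qquad k\ge1,$$

*are strictly increasing. In that case, for every context and step, $p_k$ decreases in $k$, $\Gamma_h(k)$ is a convex function of $e_k$, and $Q_h(k)$ is unimodal in $k$.*

The proof is in Appendix B.

**Remark 1.** Park and Jia treat the opposite ordering of rewards and click probabilities as a special case, and they state that it makes $Q_h$ unimodal. Ordering alone is not enough. For $H=1$, $e=(0.5,0.6,1)$ and $p=(0.8,0.4,0.39)$ give $Q=(0.4,0.24,0.39)$. Proposition 1 shows that both the ordering and the unimodality follow from their standing assumption (A3).

## 5. Regret Lower Bound

### 5.1 Statement

**Theorem 1 (Lower Bound).** *There is an absolute constant $c>0$ such that, for all $N,T,H,d\ge1$ and $K\ge2$,*

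$$R^*\ \ge\ c\,\min\Big\{n,\ N+d+\frac{\sqrt{dn}}H+\sqrt{\kappa n}\Big\}.$$

*The term $\sqrt{\kappa n}=\min\{\sqrt{Kn},n^{3/5}\}$ is necessary even when $\theta$ is known.*

**Remark 2.** The formal theorems of Park and Jia contain a warm-up term proportional to $N$ and constants that depend on $\Delta_0$ and $\gamma_0$. Theorem 1 concerns their summary rates, read as uniform guarantees. Its term $N$ arises on instances that do not vary with $N$ or $T$, so that term cannot be absorbed into such constants.

### 5.2 Proof Outline

By (2), the optimal arm is the point where a line of slope $1/y_h$ supports the catalog $\{(e_k,w_k)\}$. Different users therefore test different parts of the catalog.

We divide the range of slopes into $M\asymp\kappa$ cells. In each cell we move one arm by $\varepsilon\asymp\sqrt{M/n}$, which is too little to detect from $n/M$ clicks. Convexity survives if the rewards are spaced by about $M\varepsilon$. The catalog then fits in the unit interval when $M^2\varepsilon\lesssim1$, that is, when $M\lesssim n^{1/5}$.

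For the other terms we take two arms that tie at $u=0$ in the first step, and a parameter $\theta$ of norm $a$ and unknown direction. Misjudging the sign of $u$ costs about $a/H$ at each of about $1+aH$ steps. Appendix C gives the full proof.

## 6. Algorithm: LSEBP

We call the algorithm *Level-Set Exploration with Backward Planning*. Put $L=\lceil\log n\rceil$.

### 6.1 Thinning and Grids

Scan the arms in increasing order of reward. Keep the first arm, and then keep an arm only if its reward exceeds that of the last kept arm by at least $n^{-1/2}$. In the algorithm and its analysis, $1,\dots,K$ denote the kept arms, so $K\le\sqrt n+1$. The value of $\kappa$ is left unchanged.

For a set $I$ of consecutive arms, define a grid $G(I)\subseteq I$ as follows. Include the two end arms. For any other arm $k$, let $\Delta(k)$ be the distance from $e_k$ to the reward of the nearer end arm. Group these arms by the nearer end and by the integer $i$ for which

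$$(1+L^{-2})^i\le\sqrt n\,\Delta(k)<(1+L^{-2})^{i+1}.$$

Include one arm from each nonempty group. Then $|G(I)|=O(L^3)$.

### 6.2 Level-Set Sampling

Given estimated gaps $\hat\Gamma_h$ that are convex in the reward, and a scale $\varepsilon$, let

$$I_{h,j}=\{k:\hat\Gamma_h(k)\le2^j\varepsilon\},\qquad j=0,\dots,L.$$

Each of these sets consists of consecutive arms. The sampling rule $\pi_h$ selects level $j$ with probability $2^{-j-1}/L$ and then a uniform arm of $G(I_{h,j})$. With the remaining probability, which is at least $1-1/L$, it selects a fixed arm with $\hat\Gamma_h=0$. The $H$ entries of a slate are drawn independently.

### 6.3 Parameter Estimation

Let $\mathcal B$ be the set of intercept vectors that satisfy (B) and for which $w_k$ is nondecreasing and convex in $e_k$. A warm-up produces a rough estimate $(\theta^0,b^0)$, with click probabilities $p^0_k(x)$. For a subspace $S\ni\theta^0$ with orthogonal projection $\Pi_S$, let

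$$\mathcal F(S)=\big\{(\theta',b')\in S\times\mathcal B:\ \|\theta'-\theta^0\|_2\le L^{-3},\ \|b'-b^0\|_\infty\le L^{-3}\big\}.$$

Let $\mathcal N(S)$ be a smallest subset of $\mathcal F(S)$ that approximates every member within $\sqrt{\kappa/n}/L$ in $\theta'$ and $\sqrt{\kappa/n}$ in $b'$. We write $f(x,k)$ for the click probability under a model $f$.

A user is *saturated* if $Hp^0_K(x)>4L$. In an epoch that uses the subspace $S$, a user is *retained* if the user is unsaturated and $\|\Pi_Sx\|_2\le L$.

> **Algorithm 1: LSEBP**
>
> 1. Thin the catalog. Use $\lceil(1+(d+K)L^8)/N\rceil$ episodes to compute $(\theta^0,b^0)$ as in Lemma 6.
> 2. Set $S_0=S_1=\operatorname{span}(\theta^0)$ and choose any $f_0\in\mathcal F(S_0)$. If this set is empty, play arbitrarily from now on.
> 3. For $\ell=1,2,\dots$, run an epoch of $n_\ell=2^{\ell-1}N$ users at scale $\varepsilon_\ell=L^6\big(\sqrt{\kappa/n_\ell}+d/n_\ell\big)$:
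>    - Show arm $K$ at every step to saturated users.
>    - For other users, compute $\hat\Gamma_h$ by backward planning under $f_{\ell-1}$ and apply level-set sampling.
>    - Let $f_\ell\in\mathcal N(S_\ell)$ minimize $\sum (f(x,k)-Y)^2/p^0_1(x)$. The sum is over this epoch's displays to retained users, and $Y$ is the click indicator.
>    - Let $\hat v_\ell$ be the average of $x\,\Xi$ over all users of the epoch, where $\Xi$ indicates a click in the first $J=\min\{H,\lceil\exp(-b^0_1)\rceil\}$ steps. Set $S_{\ell+1}=S_\ell+\operatorname{span}(\hat v_\ell)$.

## 7. Regret Analysis of LSEBP

### 7.1 Regret Bound of LSEBP

**Theorem 2 (Upper Bound).** *Under (A2), (A3) and (B), for $n\ge2$, the regret of LSEBP is at most*

$$C_B\,N+C_B\,(\log n)^8\Big(d+\frac{\sqrt{dn}}H+\sqrt{\kappa n}\Big),$$

*where $C_B$ depends only on $B$.*

Regret never exceeds $n$, so Theorems 1 and 2 give the rate in the abstract. The proof uses (A3) only through the fact that $w_k$ is nondecreasing and convex in $e_k$.

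### 7.2 Proof Outline

Here and in Appendices D and E, the constants $c,C$ and those implicit in $\asymp$ depend only on $B$. We may assume that $d\le n$ and that $n$ exceeds a constant depending on $B$.

Fix a context with true click probabilities $p$, put $\bar p=p_1$, and suppose that $H\bar p\le CL$. Call a vector $q$ *admissible* if $q_k=\sigma(u'+b'_k)$ for some $u'\in\mathbb R$ and $b'\in\mathcal B$, and every logit of $q$ is within $1/L$ of the true one. A superscript $q$ marks quantities computed under $q$.

Let $r_h$ be the reach of a fixed optimal slate, and put $\mu_h=\bar p\,r_h$. Then $\sum_h\mu_h\le C$, because a session has at most one click and $p_k\asymp\bar p$. We measure the error of $q$ by

$$D^q_h(k)=g_h\Big(\frac1{q_k}-\frac1{p_k}\Big),\qquad a_h(q)=\max_k\Big(|D^q_h(k)|-\tfrac12\Gamma_h(k)\Big)\ge0,\qquad A(q)=\sum_h\mu_ha_h(q).$$

This measure forgives errors that are small relative to the gap of the arm. Since $g_h\le\bar p$,

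$$|D_h^q(k)|\le C|q_k-p_k|/\bar p,\qquad A(q)\le C/L.\tag{4}$$

The first lemma says that backward planning amplifies the error only logarithmically.

**Lemma 1 (Planning Error).** *For admissible $q$ there are $\beta_h\ge0$ such that $|\Gamma^q_h(k)-\Gamma_h(k)|\le\frac12\Gamma_h(k)+\beta_h$ for all $h,k$, and $\sum_h\mu_h\beta_h\le CL\,A(q)$.*

The second lemma is the source of the factor $1/H$. The index $y_h$ moves steadily during a session, so an error in $u$ matters only near the steps where the optimal arm changes.

**Lemma 2 (Context Error).** *Let $q,q'$ be admissible, with the same intercepts and with user terms that differ by $\delta$, where $|\delta|\le L^{-2}$. Then there are $\gamma_h\ge0$ such that*

$$\Gamma_h^q\le2\Gamma_h^{q'}+\gamma_h,\qquad\Gamma_h^{q'}\le2\Gamma_h^q+\gamma_h,\qquad\sum_h\mu_h\gamma_h\le CL^2\Big(\frac{|\delta|}H+\delta^2\Big).$$

The third lemma uses convexity to extend accuracy from the grids to the whole catalog.

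**Lemma 3 (Contraction).** *Let $q,q'$ be admissible. Suppose that $\Gamma^q_h\le4\Gamma_h+\alpha_h$ and $\Gamma_h\le4\Gamma^q_h+\alpha_h$, with $\alpha_h\ge0$. Let $\pi_h$ be the sampling rule built from $\Gamma^q_h$ at a scale $\varepsilon\ge n^{-1/2}$, and put $\bar\alpha=\sum_h\mu_h\alpha_h$. Then the expected regret of the session is at most $C(\varepsilon+\bar\alpha)$, and*

$$A(q')\le\frac{C(\varepsilon+\bar\alpha)}{L^2}+\frac{CL^6}\varepsilon\sum_h\mu_h\,\mathbb E_{k\sim\pi_h}\Big(\frac{q'_k-p_k}{\bar p}\Big)^2.$$

The factor $L^{-2}$ in Lemma 3 outweighs the factor $L$ in Lemma 1, so the error contracts from epoch to epoch. The regression runs in a subspace of dimension $O(L)$, and the part of $\theta$ outside this subspace biases it only at second order. Appendices D and E contain the proofs.

## 8. Conclusion

In the MCCB model, requiring every item to be best for someone makes the catalog convex. The minimax regret then has three parts: $N$ for the first episode, $d+\sqrt{dn}/H$ for personalization, and $\min\{\sqrt{Kn},n^{3/5}\}$ for the catalog. None of them can be improved by more than logarithmic factors. We leave open a polynomial-time algorithm with this rate, the sharp dependence on $B$, and the case of non-Gaussian contexts.

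---

## Appendix A. Notation Summary

| Symbol | Description |
|---|---|
| $n,\ \kappa,\ L$ | $NT$, $\ \min\{K,n^{1/5}\}$, $\ \lceil\log n\rceil$ |
| $u,\ w_k$ | User term $x^\top\theta$ and item odds $\exp(-b_k)$ |
| $g_h,\ y_h,\ \Gamma_h$ | Value increment, index and gap per click |
| $r_h,\ \mu_h$ | Reach of an optimal slate, and the weight $\bar p\,r_h$ |
| $D_h^q,\ a_h(q),\ A(q)$ | Errors of an admissible vector $q$ |
| $S_\ell,\ \zeta_\ell$ | Subspace of epoch $\ell$, and the distance from $\theta$ to it |

## Appendix B. Proof of Proposition 1

Condition (A3) says that, at each step, each arm is the unique optimum with positive probability.

*Necessity.* If $\theta=0$, all users have the same optimal arms, so (A3) fails. Now let arm $k$ be the unique optimum at some context and step. By (2), the affine function $(e,w)\mapsto y_hw-e+V_h$ vanishes at $(e_k,w_k)$ and is positive at every other arm. It is also positive at the origin, where it equals $V_h$. So a line through $(e_k,w_k)$ of slope $1/y_h$ lies strictly below all the other points.

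Two arms with equal rewards cannot both have such a line, so the rewards are distinct. For every arm but the last, the line gives $m_k<1/y_h<m_{k+1}$.

*Sufficiency.* By (2), arm $k$ is the unique optimum whenever $m_k<1/y_h<m_{k+1}$, where the upper limit is $\infty$ for the last arm. By (1), $1/y_h$ is continuous in $u$ and tends to $\infty$ as $u\to\infty$. As $u\to-\infty$, it tends to $\min_kw_k/e_k=m_1$. Each arm is therefore the unique optimum on a nonempty open set of values of $u$. Since $\theta\ne0$, this set has positive probability.

*Consequences.* All slopes are at least $m_1>0$, so $w_k$ increases and $p_k$ decreases. Convexity of $\Gamma_h$ follows from (2). Finally,

$$\{k:Q_h(k)\ge V_{h+1}+z\}=\{k:e_k-V_{h+1}-z(1+sw_k)\ge0\}.$$

The expression on the right is concave in $e_k$ for $z\ge0$ and increasing for $z<0$. Every superlevel set of $Q_h$ thus consists of consecutive arms. ∎

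## Appendix C. Proof of Theorem 1

Constants in this appendix are absolute. Both constructions take $w_k=H\omega_k$. With $\xi_h=1/(Hy_h)$, equations (1) and (2) give

$$\frac1{\xi_h}=\max_k\frac{e_k-V_{h+1}}{\exp(u)/H+\omega_k},\qquad \Gamma_h(k+1)-\Gamma_h(k)=\frac{e_{k+1}-e_k}{\xi_h}\Big(\frac{\omega_{k+1}-\omega_k}{e_{k+1}-e_k}-\xi_h\Big).\tag{5}$$

Taylor's theorem for $\log(1+\exp z)$, together with $\sigma'\le\sigma$, gives

$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(z))\,\|\,\mathrm{Ber}(\sigma(z'))\big)\le\tfrac12(z-z')^2\exp(|z-z'|)\min\{\sigma(z),\sigma(z')\}.\tag{6}$$

For a given user, let $\mathcal D$ consist of the data of earlier episodes, the other contexts of the current episode, and the learner's random seed. The user's slate is a function of $(x,\mathcal D)$, and $x$ is independent of $\mathcal D$.

### C.1 The Catalog Term

**Instances.** Let $\theta$ be the first coordinate vector. Put

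$$M=\max\{1,\lfloor\kappa/2\rfloor\},\qquad\varepsilon=2^{-11}\sqrt{M/n},\qquad\eta=4M\varepsilon.$$

Since $M\le n^{1/5}$, we have $M^2\varepsilon\le2^{-11}$. There are $2M\le K$ arms, with $e_k=\frac12+(k-1)\eta$.

Let $\lambda_i=3+(i-\frac12)/M$. For $t\in\{\frac1{8M},\frac3{8M}\}^M$, set $\omega_1=1$ and

$$\omega_{2i}=\omega_{2i-1}+\eta(\lambda_i-t_i)\quad(i\le M),\qquad\omega_{2i+1}=\omega_{2i}+\eta(\lambda_i+t_i)\quad(i<M).$$

The slopes between arms increase strictly and lie in $(3,4)$, while $\omega_1/e_1=2$. So (A3) holds by Proposition 1. Also $e_k\le1$ and $\omega_k\in[1,2]$, so (B) holds. Changing $t_i$ changes only $\omega_{2i}$, and changes it by $\varepsilon$.

**Users who test cell $i$.** Let $U=[-\log10,\log8]$ and $h\le\lceil H/2\rceil$. By (5) and the coupling bound, $1/\xi_h(u)$ is $9$-Lipschitz on $U$, and it differs by at most $2\varepsilon$ between any two instances.

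At the left end of $U$ we have $V_{h+1}\le Hp_1\le0.1$, so $1/\xi_h\ge0.4/1.1>1/3$. At the right end, $g_h\le2/H$ gives $1/\xi_h=Hg_h/8\le1/4$. Thus $\xi_h$ takes every value in $[3,4]$ on $U$.

Fix one reference instance, with function $\xi_h^\circ$, and define

$$U_{i,h}=\Big\{u\in U:\ \frac3{16M}\le\lambda_i-\xi^\circ_h(u)\le\frac5{16M}\Big\}.$$

For each $h$ these sets are disjoint. By the Lipschitz bound, each has Gaussian measure at least $c/M$. On $U_{i,h}$, every instance satisfies $|\xi_h-\xi_h^\circ|\le64\varepsilon\le1/(32M)$, and hence

$$\frac5{32M}\le\lambda_i-\xi_h\le\frac{11}{32M}.$$

By (5), there are two cases on $U_{i,h}$:

- If $t_i=3/(8M)$, every arm other than $2i$ has $\Gamma_h\ge\varepsilon/32$.
- If $t_i=1/(8M)$, arm $2i$ has $\Gamma_h\ge\varepsilon/32$.

The decision whether to put arm $2i$ at step $h$ is therefore a test of $t_i$. For $u\in U$, every reach is at least $(1+8/H)^{-H}\ge\exp(-8)$, and $p_k\ge1/(21H)$. By (3), each wrong test costs at least $c\varepsilon/H$.

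**Information.** Let $C_i$ be the total number of clicks on arm $2i$, so that $\sum_iC_i\le n$. By (6) and the chain rule, the divergence from instance $t$ to its neighbor in coordinate $i$ is at most $\varepsilon^2\,\mathbb E_tC_i$.

Let $\tau_i$ be the total variation distance between the laws of $\mathcal D$ under these two instances, averaged over uniform $t$. The inequalities of Pinsker and Jensen give

$$\frac1M\sum_i\tau_i\le\sqrt{\frac{\varepsilon^2n}{2M}}\le\frac12.$$

For a fixed context with $u\in U_{i,h}$, the average error probability of the test is at least $(1-\tau_i)/2$. The average regret of each user is thus at least

$$\sum_{h\le\lceil H/2\rceil}\ \sum_{i\le M}\frac cM\cdot\frac{c\varepsilon}H\cdot\frac{1-\tau_i}2\ \ge\ c'\varepsilon.$$

Summing over users and using $M\ge\kappa/4$ gives $R^*\ge c\sqrt{\kappa n}$.

### C.2 The Remaining Terms

**Instances.** Take two arms with $e=(\frac12,1)$ and $\omega_1=4$. At $u=0$ and $h=1$, they tie when

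$$\frac{1/H+4}{1/2-V_2}=\frac{1/H+\omega_2}{1-V_2}.$$

For $\omega_2\in[8,20]$, the value $V_2\in[0,\frac14]$ is continuous in $\omega_2$. The left side is larger at $\omega_2=8$ and smaller at $\omega_2=20$. Fix $\omega_2\in(8,20)$ that gives a tie. By (5), $\xi_1(0)=\lambda:=2(\omega_2-4)>8$.

Let $\theta=av$, where $0<a\le1/9$ and $v$ is uniform on $\{\pm d^{-1/2}\}^d$. All these instances satisfy (B), and they satisfy (A3) by Proposition 1.

**Cost of a wrong sign.** For $|u|\le1/3$ we have $V_h\le Hp_1\le0.35$. Hence $e_k-V_h\ge0.15$ and $4\le\xi_h\le C$. Since $0\le V_2-V_{h+1}\le(h-1)/H$,

$$|\xi_h(0)-\lambda|\le C(h-1)/H.$$

Let $-1/3\le u<u'\le1/3$, and let $k$ be optimal at $(u,h)$. Then

$$V_h(u')-V_h(u)\ge(1-p_k(u'))\big(V_{h+1}(u')-V_{h+1}(u)\big)+\big(p_k(u')-p_k(u)\big)\big(e_k-V_{h+1}(u)\big).$$

The last term is at least $c(u'-u)/H$, and every reach is at least $0.65$. Unrolling gives

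$$V_{h+1}(u')-V_{h+1}(u)\ge c(H-h)(u'-u)/H.$$

Now $\xi_h$ is the minimum over $k$ of $(\exp(u)/H+\omega_k)/(e_k-V_{h+1})$, and each numerator grows by at least $c(u'-u)/H$. For $h\le\lceil H/2\rceil$ it follows that $\xi_h(u')-\xi_h(u)\ge c(u'-u)$.

Consequently there is a set of at least $c(1+aH)$ initial steps with the following property. Whenever $a/8\le|u|\le3a$, the difference $\xi_h(u)-\lambda$ has the sign of $u$ and size at least $ca$. At such a step, arm 2 is optimal if $u>0$ and arm 1 is optimal if $u<0$. By (3) and (5), the other arm costs at least $ca/H$.

**Information.** Consider a user preceded by $n'$ users in earlier episodes. By (6), the law of $\mathcal D$ under $\theta=av$ has divergence at most $Ca^2n'$ from its law under $\theta=0$. Suppose that $Ca^2n'\le d/32$.

Fix one of the steps above. Let $\varphi(x,\mathcal D)=1$ if the slate has arm 2 at that step, and $\varphi=-1$ otherwise. The vector $\psi(\mathcal D)=\mathbb E_x[x\varphi]$ has norm at most 1. For any fixed vector $\psi$ of norm at most 1, we have $\mathbb E_v\exp(\frac d4\psi^\top v)\le\exp(d/32)$. The Donsker–Varadhan inequality therefore gives

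$$\tfrac d4\,\mathbb E[\psi^\top v]\le\tfrac d{32}+\tfrac d{32}.$$

So the standard normal variable $Z=x^\top v$ satisfies $\mathbb E[Z\varphi]\le1/4$, and

$$\mathbb E\big[|Z|\mathbf 1\{\varphi\ne\operatorname{sign}Z\}\big]=\tfrac12\big(\mathbb E|Z|-\mathbb E[Z\varphi]\big)>0.27.$$

The events $|Z|<1/8$ and $|Z|>3$ together contribute less than $0.03$. Hence, with probability at least $0.08$, the choice is wrong and $1/8\le|Z|\le3$. The average regret of this user is at least $ca(a+1/H)$.

Taking $a=1/9$ and counting only the first episode, where $n'=0$, gives $R^*\ge cN$. Taking $a=\min\{1/9,c\sqrt{d/n}\}$ and counting all users gives $R^*\ge c\min\{n,d+\sqrt{dn}/H\}$. Together with Section C.1, this proves the theorem. ∎

Park and Jia also allow a step to be skipped. On the contexts used above a skip loses $g_h\ge c/H$, so the proof covers that action too.

## Appendix D. Preparatory Lemmas

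### D.1 A Single Session

We work in the setting of Section 7.2. All logits of admissible vectors lie within $B+2$ of each other. For admissible $q,q'$ and any arms $k,j$, this gives

$$q_k\asymp\bar p,\qquad1-q_k\asymp1-\bar p,\qquad|q_k-q'_j|\le C\bar p(1-\bar p).\tag{7}$$

**Lemma 4 (Stability).** *Let $q,q'$ be admissible, with logits that differ by at most $t\le2/L$.*

1. *We have $|\log g_h^q-\log g_h^{q'}|\le CLt$.*
2. *For $h<H$, we have $\log g_{h+1}^q-\log g_h^q\ge c\bar p$.*
3. *Under $q'$, a slate that is optimal for $q$ has reach $\asymp r_h$ at step $h$. The same holds for the expected reach of level-set sampling built from $q$.*

*Proof.* (1) Passing from $q$ to $q'$ changes the log-probability of a non-click by at most $C\bar pt$, and that of a click by at most $t$. Since $H\bar p\le CL$, the probability of any outcome of any slate changes by a factor of at most $\exp(CLt)$.

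The deficit $e_K-V_h^q$ is the minimum over slates of the expectation of a nonnegative function of the outcome. It therefore changes by at most the same factor. Also $g_h^q\asymp\bar p\,(e_K-V^q_{h+1})$. If $k$ is optimal for $q$ at step $h$, then

$$g_h^q-g_h^{q'}\le(q_k-q'_k)(e_k-V^q_{h+1})+q'_k(V^{q'}_{h+1}-V^q_{h+1})\le CLt\,g_h^{q'}.$$

Exchanging $q$ and $q'$ proves the claim.

(2) Let $(k_h)$ be optimal for $q$. Using arm $k_{h+1}$ at step $h$, and arm $k_h$ at step $h+1$, gives respectively

$$(1-q_{k_{h+1}})\,g^q_{h+1}\le g_h^q\le(1-q_{k_h})\,g^q_{h+1}.$$

The second inequality proves the claim.

(3) Multiply these inequalities over the steps before $h$ and use (7). Under $q$, the reach of step $h$ is $\asymp g_1^q/g_h^q$. By part 1, this is $\asymp g_1/g_h\asymp r_h$. Evaluating the slate under $q'$ changes the reach by a bounded factor.

Level-set sampling leaves this slate with probability at most $1/L$ at each step. By (7), each factor of the reach is then multiplied by $1\pm C\bar p/L$. The product of these corrections is $\asymp1$. ∎

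**Proof of Lemma 1.** Put $U_h=V_h^q-V_h$ and $a_h=a_h(q)$. By (2),

$$q_k\big(\Gamma^q_h(k)-\Gamma_h(k)-D_h^q(k)\big)=U_h-(1-q_k)U_{h+1}.\tag{8}$$

At an arm $k'_h$ optimal for $q$, the left side is at most $C\bar pa_h$, because $\Gamma_h+D_h^q\ge-a_h$. At an arm $k_h$ optimal for $p$, it is at least $-C\bar pa_h$. Hence

$$(1-q_{k_h})U_{h+1}-C\bar pa_h\ \le\ U_h\ \le\ (1-q_{k'_h})U_{h+1}+C\bar pa_h.\tag{9}$$

Unroll both sides from $U_{H+1}=0$. Lemma 4(3) then gives $r_h|U_h|\le C\,A(q)$.

By (7) and (9), for every $k$ the right side of (8) is at most $C\bar p\,(a_h+(1-\bar p)|U_{h+1}|)$ in absolute value. Since $|D_h^q|\le\frac12\Gamma_h+a_h$, the first claim holds with

$$\beta_h=C\big(a_h+(1-\bar p)|U_{h+1}|\big).$$

Finally $r_h(1-\bar p)\le Cr_{h+1}$ for $h<H$, so $\sum_h\mu_h\beta_h\le C(1+H\bar p)A(q)\le CL\,A(q)$. ∎

**Proof of Lemma 2.** Let $w'$ be the common item odds. For $z>0$ define

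$$\Psi(z)=\min_k(zw'_k-e_k),\qquad G_z(k)=zw'_k-e_k-\Psi(z).$$

Let $W(z)$ be the value of $w'_k$ at a minimizer. The function $W$ is nonincreasing, and $W(z)$ is a supergradient of the concave function $\Psi$ at $z$. For $z''=2z'-z>0$ we have $2G_{z'}-G_z=G_{z''}+\Psi(z'')-2\Psi(z')+\Psi(z)$. Therefore

$$2G_{z'}(k)-G_z(k)\ge-|z'-z|\,|W(z)-W(z'')|.\tag{10}$$

By (2), $\Gamma_h^q=G_{y_h^q}$ and $\Gamma_h^{q'}=G_{y_h^{q'}}$. By Lemma 4(1), $|y_h^{q'}-y_h^q|\le t\,y_h^q$ with $t=CL|\delta|\le1/4$. Applying (10) in both directions gives the two inequalities of the lemma, with

$$\gamma_h=t\,y_h^q\,\big[W((1-2t)y_h^q)-W((1+2t)y_h^q)\big].$$

By Lemma 4(2), any point lies in at most $1+Ct/\bar p$ of the intervals $[(1-2t)y_h^q,(1+2t)y_h^q]$. The brackets therefore sum to at most $(1+Ct/\bar p)\,w'_K$. Moreover $y_h^qw'_K\le g_h^q/q_K\le C$ and $\mu_h\le\bar p$. Thus

$$\sum_h\mu_h\gamma_h\le Ct(\bar p+t).$$

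Since $\bar p\le CL/H$, the lemma follows. ∎

**Lemma 5 (Grids).** *Every $k\in I$ has a representative $\tilde k\in G(I)$ such that $|\phi(k)-\phi(\tilde k)|\le L^{-2}\operatorname{osc}_I\phi$ for every $\phi$ that is convex in the reward. Here $\operatorname{osc}_I\phi=\max_I\phi-\min_I\phi$.*

*Proof.* The end arms represent themselves. Let $\Delta$ be the lower limit of the distances in a group. Two arms of this group are within $L^{-2}\Delta$ of each other and at least $\Delta$ from both ends. By convexity, the slope of $\phi$ between them is at most $\operatorname{osc}_I\phi/\Delta$ in absolute value. ∎

**Proof of Lemma 3.** The sampling rule satisfies $\mathbb E_{k\sim\pi_h}\Gamma_h^q(k)\le(L+1)\varepsilon/(2L)\le\varepsilon$. By (3) and Lemma 4(3), the regret is at most $C\sum_h\mu_h(4\varepsilon+\alpha_h)$. This proves the first claim.

Fix $h$ and $k$. Write $D=D_h^{q'}$ and $\chi^2=\mathbb E_{\pi_h}D^2$. Since $\Gamma^q_h\le C\le2^L\varepsilon$, there is a least level $j$ with $k\in I:=I_{h,j}$. Put $z=2^j\varepsilon$. Then

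$$z\le\varepsilon+2\Gamma_h^q(k)\le\varepsilon+8\Gamma_h(k)+2\alpha_h,\qquad\operatorname{osc}_I\Gamma_h\le4z+\alpha_h.$$

Both $\Gamma_h$ and $\Gamma_h+D=g_h/q'+V_{h+1}-e$ are convex in the reward. Applying Lemma 5 to each of them gives

$$\max_I|D|\le\max_{G(I)}|D|+L^{-2}\Big(2(4z+\alpha_h)+2\max_I|D|\Big).$$

Every arm of $G(I)$ has probability at least $c2^{-j}L^{-4}$ under $\pi_h$. Hence

$$\max_{G(I)}|D|\le\sqrt{CL^4z\chi^2/\varepsilon}\le L^{-2}z+CL^6\chi^2/\varepsilon.$$

Combining the last three displays,

$$|D(k)|\le CL^{-2}\big(\Gamma_h(k)+\varepsilon+\alpha_h\big)+CL^6\chi^2/\varepsilon.$$

For large $n$ the coefficient of $\Gamma_h(k)$ is at most $1/2$. So $a_h(q')\le CL^{-2}(\varepsilon+\alpha_h)+CL^6\chi^2/\varepsilon$. Multiply by $\mu_h$, sum over $h$, and use (4). ∎

### D.2 Estimation

We use two published results.

- **Minimum distance estimation** (Devroye and Lugosi 2001, Chapter 6, with Hoeffding's inequality). Given $M$ candidate laws and $m$ independent samples from $P$, one can select a candidate $\hat P$ such that, with probability at least $1-\delta$, $\mathrm{TV}(\hat P,P)\le3\min_i\mathrm{TV}(P_i,P)+C\sqrt{\log(2M/\delta)/m}$.
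- **Entropy of convex functions** (Bronshtein 1976). The convex functions on $[0,1]$ with a fixed bound on their values and Lipschitz constants have a sup-norm $\epsilon$-cover of log-cardinality $O(\epsilon^{-1/2})$.

**Lemma 6 (Warm-Up).** *Using $1+(d+K)L^8$ sessions with slates fixed in advance, one can compute $(\theta^0,b^0)$ such that $\|\theta^0-\theta\|_2\le L^{-3}$ and $\|b^0-b\|_\infty\le L^{-3}$ with probability at least $1-1/n$.*

*Proof.* Let $P_{\theta,\beta}$ be the law of the context and outcome when one arm with intercept $\beta$ is shown throughout. For two parameter pairs in the ranges of (B), put $\Delta=\|\theta-\theta'\|_2+|\beta-\beta'|$. We claim that

$$c\min\{1,\Delta\}\le\mathrm{TV}(P_{\theta,\beta},P_{\theta',\beta'})\le\Delta.\tag{11}$$

The upper bound follows from the coupling bound. For the lower bound, let $j=\min\{H,\lceil\exp(-\beta)\rceil\}$, so that $j\exp(\beta)\asymp1$. At logit $z$, the probability of no click in $j$ steps is $F(z)=(1+\exp z)^{-j}$. This function is decreasing, and $|F'|\ge c$ for $|z-\beta|\le2B+1$.

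The two logits differ by at least $\Delta/2$ with probability at least $0.3$, and $|x^\top\theta|>2B$ has probability at most $0.05$. So the two values of $F$ differ by at least $c\min\{1,\Delta\}$ with probability at least $1/4$. This proves (11).

Now run three groups of sessions.

1. Show arm 1 in one session, and let $\tau$ be its length. We have $\mathbb E\tau\le C\exp(-b_1)$ and $\mathbb P(\tau\le t)\le Ct\exp(b_1)$ for $t<H$. So $|b_1+\log\tau|\le3L$ except with probability $Cn^{-3}$. This locates all intercepts in an interval of length $7L$, which we intersect with the range in (B).
2. Show arm 1 in $dL^8$ sessions. Apply minimum distance estimation to a $1/n$-net of pairs $(\theta',\beta')$, which has log-cardinality at most $CdL$. By (11), the result satisfies $\|\theta^0-\theta\|_2\le CL^{-7/2}$.
3. Show each arm $k$ in $L^8$ sessions. Use the candidates $P_{\theta^0,\beta'}$ with $\beta'$ in a $1/n$-net. By (11), the result satisfies $|b_k^0-b_k|\le CL^{-7/2}$.

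Take $\delta=n^{-3}$ in each application. For large $n$, $CL^{-7/2}\le L^{-3}$. ∎

From now on, suppose that the warm-up succeeded. Put $\zeta_\ell=\|\theta-\Pi_{S_\ell}\theta\|_2$. Since $\theta^0\in S_\ell$, we have $\zeta_\ell\le L^{-3}$ and $(\Pi_{S_\ell}\theta,b)\in\mathcal F(S_\ell)$. Also $\dim S_\ell\le2L$.

In the next two lemmas we fix a completed epoch $\ell$, condition on the past, and write $S=S_\ell$. The sessions of the epoch are i.i.d. Each slate depends only on $\Pi_Sx$ and on independent randomness. The residual

$$\delta=x^\top(\theta-\Pi_S\theta)\sim\mathcal N(0,\zeta_\ell^2)$$

is therefore independent of $\Pi_Sx$ and the slate.

**Lemma 7 (Subspace Error).** *With probability at least $1-n^{-2}$, $\ \zeta_{\ell+1}^2\le CdL/n_\ell$.*

*Proof.* Gaussian integration by parts on $S^\perp$ gives

$$\Pi_{S^\perp}\mathbb E[x\,\Xi]=\lambda\,\Pi_{S^\perp}\theta,\qquad\lambda=\mathbb E\Big[\Big(\sum_{h\le J}p_{k_h}\Big)\prod_{h\le J}(1-p_{k_h})\Big].$$

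Since $J\exp(b_k)\asymp1$ for every $k$, the integrand is at least $c$ when $|u|\le2B$. Hence $\lambda\ge c$.

Each coordinate of $x\,\Xi$ is sub-Gaussian with an absolute constant. A union bound over the $d\le n$ coordinates gives $\|\hat v_\ell-\mathbb E[x\,\Xi]\|_2\le C\sqrt{dL/n_\ell}$ with the stated probability. The vector $\Pi_S\theta+\lambda^{-1}\Pi_{S^\perp}\hat v_\ell$ lies in $S_{\ell+1}$, and it is within $C\sqrt{dL/n_\ell}$ of $\theta$. ∎

Let $p^\circ$ denote the model $(\Pi_S\theta,b)$. For $f\in\mathcal F(S)$ define

$$\phi_f=\frac{f(x,k)-p^\circ(x,k)}{p_1^0(x)},\qquad\|f\|_\ell^2=\mathbb E\Big[\mathbf 1\{\text{retained}\}\sum_{\text{displays}}p^0_1\,\phi_f^2\Big].$$

The expectation is over one fresh session of epoch $\ell$.

**Lemma 8 (Regression Error).** *With probability at least $1-n^{-2}$,*

$$\|f_\ell\|_\ell^2\le C\big(L^3\kappa/n_\ell+L^2\zeta_\ell^4\big).$$

*Proof.* **Size of the net.** Put $\epsilon=\sqrt{\kappa/n}$. The parameter $\theta'$ contributes at most $CL^2$ to $\log|\mathcal N(S)|$. If $K\le\kappa$, the intercepts contribute at most $CL\kappa$.

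Otherwise $\kappa=n^{1/5}=\epsilon^{-1/2}$. Divide the item odds by $\exp(-b^0_1)$ and interpolate linearly. The result is a nondecreasing convex function with values in $[c,C]$. On the part of $[e_1,e_K]$ at distance between $2^{-i-1}$ and $2^{-i}$ from $e_K$, its slope is at most $C2^i$. After rescaling, Bronshtein's bound applies to each such piece. At most $CL$ pieces contain an arm, and arm $K$ is covered separately.

In both cases, $\log|\mathcal N(S)|\le CL^2\kappa$.

**Moments.** For retained users, $f(x,k)\asymp p^0_1$, $Hp_1^0\le CL$ and $|\phi_f|\le C$. The excess loss of $f$ over $p^\circ$ in one session is

$$Z_f=\mathbf 1\{\text{retained}\}\sum_{\text{displays}}\big(p_1^0\phi_f^2-2\phi_f(Y-p^\circ)\big).$$

A session has at most one click. So $|Z_f|\le CL$, and Cauchy–Schwarz gives $Z_f^2\le CL\sum p_1^0\phi_f^2+8\sum Y\phi_f^2$. The event $|\delta|>1/L$ has probability at most $n^{-10}$, and outside it $p_k\le Cp_1^0$. Therefore

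$$\mathbb EZ_f^2\le CL\|f\|_\ell^2+n^{-9}.$$

**Bias.** Condition on $\Pi_Sx$ and the slate of a retained user. Regard the click probabilities $p_k(\delta)$ and the reach $R_h(\delta)$ as functions of $\delta$. The expected contribution of step $h$ to $\sum\phi_f(Y-p^\circ)$ is $\phi_f\,\mathbb EF_h(\delta)$, where

$$F_h(\delta)=R_h(\delta)\big(p_{k_h}(\delta)-p_{k_h}(0)\big).$$

For $|\delta|\le1/L$ we have $R_h(\delta)\asymp R_h(0)$, $|R_h'|\le CLR_h$ and $|R_h''|\le CL^2R_h$. Hence $|F_h''|\le CLp_1^0R_h(0)$ on this range. Since $F_h(0)=0$ and $\delta$ is symmetric,

$$\big|\mathbb E[F_h(\delta)\mathbf 1\{|\delta|\le1/L\}]\big|\le CL\zeta_\ell^2\,p_1^0R_h(0).$$

Sum over $h$ and apply Cauchy–Schwarz, using $\sum_hp_1^0R_h(0)\le C$ and $R_h(0)\le C\,\mathbb ER_h(\delta)$. This gives

$$\big|\mathbb EZ_f-\|f\|_\ell^2\big|\le CL\zeta_\ell^2\|f\|_\ell+n^{-9}\le\tfrac14\|f\|_\ell^2+CL^2\zeta_\ell^4+n^{-9}.$$

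**Concentration.** Let $\bar Z_f$ be the average of $Z_f$ over the epoch. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$, every $f\in\mathcal N(S)$ satisfies

$$\big|\bar Z_f-\|f\|_\ell^2\big|\le\tfrac12\|f\|_\ell^2+C\big(L^3\kappa/n_\ell+L^2\zeta_\ell^4\big).$$

A net point $f$ that approximates $p^\circ$ has $|\phi_f|\le C\epsilon$ on retained users, so $\|f\|_\ell^2\le CL\kappa/n$. The lemma follows from $\bar Z_{f_\ell}\le\bar Z_f$. ∎

## Appendix E. Total Regret of LSEBP

**Proof of Theorem 2.** By Proposition 1, $w_k$ is increasing and convex in $e_k$. Thinning preserves this property and (B), so $b\in\mathcal B$.

**Thinning.** Every original arm $k$ has a kept arm $k'$ with $e_{k'}\ge e_k-n^{-1/2}$ and $p_{k'}\ge p_k$. Let $V$ and $V'$ be the values before and after thinning. Suppose that $V'_{h+1}\ge V_{h+1}-n^{-1/2}$, and let $k$ be optimal at step $h$ before thinning. Since $e_k\ge V_{h+1}$,

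$$V'_h\ge p_{k'}e_k+(1-p_{k'})V_{h+1}-n^{-1/2}\ge V_h-n^{-1/2}.$$

By induction, thinning costs at most $\sqrt n$ in total.

**Warm-up and failures.** The warm-up costs at most $N+C(d+\sqrt n)L^8$, and epochs 1 and 2 cost at most $3N$. Over all epochs, the events of Lemmas 6–8 fail with probability at most $C/n$. This contributes at most $C$ to the regret. Below we assume that these events hold for all completed epochs under consideration. For $\ell\ge3$, Lemma 7 then gives

$$\zeta_\ell^2\le\zeta_{\ell-1}^2\le CdL/n_\ell.\tag{12}$$

**Typical contexts.** Put $\delta_j(x)=x^\top(\theta-\Pi_{S_j}\theta)$, and let

$$\mathcal X_\ell=\big\{x:\ \|\Pi_{S_\ell}x\|_2\le L,\ \ |\delta_j(x)|\le L^{-2}\text{ for all }j\le\ell\big\}.$$

These sets decrease in $\ell$. Gaussian tail bounds give $\mathbb P(x\notin\mathcal X_\ell)\le n^{-9}$.

Let $f_j^\dagger$ be the model obtained from $f_j$ by adding $\theta-\Pi_{S_j}\theta$ to its context parameter. It is used only in the analysis. On $\mathcal X_\ell$, the logits of $p^0$, $f_j$ and $f_j^\dagger$, for $j\le\ell$, are within $6L^{-2}$ of the true logits. In particular, $f_j$ and $f_j^\dagger$ are admissible.

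A saturated user in $\mathcal X_\ell$ has regret at most $(1-p_K)^H\le n^{-2}$. Let $\mathcal R_\ell$ be the unsaturated part of $\mathcal X_\ell$. On it $H\bar p\le CL$, so Lemmas 1–3 apply. Define

$$A_\ell=\mathbb E_x\big[\mathbf 1\{x\in\mathcal R_\ell\}\,A(f_\ell^\dagger(x,\cdot))\big].$$

By (4), $A_\ell\le C/L$.

**One epoch.** Let $\ell\ge3$ and $x\in\mathcal R_\ell$. Apply Lemma 1 to $f^\dagger_{\ell-1}$, and Lemma 2 to the pair $f_{\ell-1},f^\dagger_{\ell-1}$. Then $q=f_{\ell-1}$ satisfies the hypothesis of Lemma 3 with $\alpha_h=2\beta_h+2\gamma_h$, and

$$\mathbb E_x[\mathbf 1_{\mathcal R_\ell}\,\bar\alpha]\le CL\,A_{\ell-1}+CL^2\big(\zeta_{\ell-1}/H+\zeta_{\ell-1}^2\big).\tag{13}$$

Suppose that epoch $\ell$ is completed, and take $q'=f_\ell^\dagger$ in Lemma 3. The logit difference between $f_\ell^\dagger$ and $p$ equals the logit difference between $f_\ell$ and $p^\circ$. So $|f_\ell^\dagger-p|\asymp|f_\ell-p^\circ|$ on $\mathcal R_\ell$. Users in $\mathcal R_\ell$ are retained, and by Lemma 4(3) they reach step $h$ with probability $\asymp r_h$. Hence

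$$\mathbb E_x\Big[\mathbf 1_{\mathcal R_\ell}\sum_h\mu_h\,\mathbb E_{k\sim\pi_h}\Big(\frac{f_\ell^\dagger(x,k)-p_k}{\bar p}\Big)^2\Big]\le C\|f_\ell\|_\ell^2\le CL^4\Big(\frac\kappa{n_\ell}+\frac{d^2}{n_\ell^2}\Big).\tag{14}$$

The last step uses Lemma 8 and (12). Put

$$\rho_\ell=\sqrt{\frac\kappa{n_\ell}}+\frac d{n_\ell}+\frac1H\sqrt{\frac d{n_\ell}}.$$

Insert (12)–(14) and the value of $\varepsilon_\ell$ into Lemma 3. For large $n$,

$$A_\ell\le\frac CL\,A_{\ell-1}+CL^4\rho_\ell\le\frac14A_{\ell-1}+CL^4\rho_\ell.$$

Since $\rho_{\ell-1}\le2\rho_\ell$ and $A_2\le C/L$, induction gives

$$A_\ell\le C\,4^{-\ell}/L+CL^4\rho_\ell\qquad(\ell\ge2).$$

**Total bound.** By the first claim of Lemma 3, together with (12) and (13), each user in an epoch $\ell\ge3$ has expected regret at most

$$C\big(\varepsilon_\ell+LA_{\ell-1}+L^3\rho_\ell\big)+2n^{-2}\le C\,4^{-\ell}+CL^6\rho_\ell.$$

This also holds for a final, incomplete epoch. There are at most $2L$ epochs, and $n_\ell=2^{\ell-1}N\le2n$. Therefore

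$$\sum_\ell n_\ell\big(C\,4^{-\ell}+CL^6\rho_\ell\big)\le CN+CL^7\Big(d+\frac{\sqrt{dn}}H+\sqrt{\kappa n}\Big).$$

Adding the costs of thinning, the warm-up, the first two epochs and the failure events proves the theorem. ∎
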